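# Sharp Matrix–Vector Complexity of Multi-period DC Optimal Power Flow with Black-Box Shift Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sGS-HPR algorithm of Wang et al. solves a $T$-period DC optimal power flow (DCOPF) problem with $O(T/\epsilon)$ products with a shift-factor matrix $S$ that all periods share. We determine how far this count can be lowered by methods that access $S$, the matrix of the monitored lines, only through products. Consider grids of unrestricted size with $\|S\|\le L$ and a KKT point within Euclidean distance $R$ of the start. For deterministic methods, the worst-case number of products needed for a KKT residual $\epsilon$ is $2TLR/\epsilon+O(T)$. The lower bound holds with time-invariant costs and limits and with sinusoidal loads, so the shared matrix saves nothing, even in the leading constant. The upper bound is attained by a staggered Halpern Peaceman–Rachford (HPR) method that projects exactly onto the constraints not involving $S$. With the same projections and number of products, the unrestarted fixed-penalty HPR method has asymptotically at least twice the worst-case residual. Randomized methods need at least $TLR/(3\epsilon)-2T$ products merely to bring the line overload down to $\epsilon$.**

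***Index Terms*—DC optimal power flow, oracle complexity, direct-sum theorem, Halpern iteration, Peaceman–Rachford splitting, KKT residual**

## I. Introduction

### A. Background

Wang et al. [1] combine the HPR method with the symmetric Gauss–Seidel (sGS) decomposition to solve multi-period DCOPF. They prove that a KKT residual $\epsilon$ is reached in $O(TN_Ln/\epsilon)$ floating-point operations, where $N_L$ counts lines and $n$ counts injections per period. The factor $N_Ln$ is the cost of one product with the dense shift-factor matrix. The factor $T/\epsilon$ is the number of products.

This number looks wasteful. The matrix, the costs and the line limits are the same in every period, and only the loads change. A product computed for one period might serve the others, and one product can be applied to a mixture of vectors from many periods. Block Krylov methods [2] rest on this kind of sharing.

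### B. Previous Research

The $O(1/k)$ residual bound for the Halpern iteration is due, with its sharp constant, to Lieder [3] and Kim [4]. It was carried over to preconditioned splitting in [5] and to linear programming (LP) in [6], [7]. A recent survey is [8]. For a matrix of norm $L$ and an initial Euclidean distance $R$, this analysis gives a residual of at most $2LR/k$ after $k$ iterations with two products each. For $T$ periods, that is $4TLR/\epsilon$ products.

On the other side, Nemirovsky [9] showed that a residual $\epsilon$ for one linear system requires about $LR/\epsilon$ products. Ouyang and Xu [10] proved order-optimal lower bounds for bilinear saddle-point problems. Yoon and Ryu [11] obtained the bound $LR/(2\lfloor k/2\rfloor+1)$ after $k$ gradient evaluations of a biaffine function. A gradient evaluation makes its two products simultaneously. For methods such as HPR, whose second product depends on the first, their result again gives $LR/\epsilon$.

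Park and Ryu [12] proved that the Halpern iteration is exactly optimal when the whole nonexpansive map is a black box. That model does not let a method act between the two products. Randomized matrix–vector lower bounds appear in [13] and, for a single linear system, in [14]. We know of no published bound of this type that grows with the number of problems sharing the matrix.

Two questions therefore remain:

i) Is the factor $T$ in the bound of [1] necessary?

ii) Where between 1 and 4 does the true constant lie, already for one period?

### C. Contributions

All results concern methods that reach the monitored shift factors only through products, on grids of unrestricted size.

i) **Lower bound**: Every deterministic method needs more than $2TLR/\epsilon-19T$ products (Theorem 2). The hard instances come from networks with positive susceptances and have time-invariant costs and limits. Each period contains one primal and one dual linear system, and a trace identity shows that a product makes at most one unit of progress on these $2T$ systems together.

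ii) **Algorithm**: A staggered HPR method, using exact projections onto the constraints not involving $S$, needs fewer than $2TLR/\epsilon+T$ products (Theorem 1). The constant is therefore 2.

iii) **Randomization**: The factor $T$ is also necessary for randomized methods, including in the regime of linear convergence (Theorem 3). We do not determine the best randomized constant.

Section II fixes the problem and the model of computation. Section III gives the algorithm, and Section IV the lower bounds. Section V compares them with existing methods, and Section VI concludes.

**Notation.** Vector norms are Euclidean, $\|A\|$ is the spectral norm, $\|A\|_F$ is the Frobenius norm, and $A^*$ is the transpose. For a closed convex set $C$, we write $\Pi_C$ for the projection, $\mathcal N_C$ for the normal cone and $\delta_C^*$ for the support function. The symbol $\ominus$ denotes a relative orthogonal complement.

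## II. Mathematical Model Formulation

### A. Operational Constraints

We use the model of [1] with a unit time step. Let $p_t$ collect the injection variables of period $t$. Total injection equals total load in each period. The monitored lines satisfy

$$-\bar f\le Sp_t-b_t\le\bar f,\tag{1}$$

where $b_t$ is the load vector multiplied by the shift factors of the load buses. A thermal unit with output $p_i(t)$ and reserves $ru_i(t)$, $rd_i(t)$ satisfies

$$\begin{gathered}0\le ru_i(t)\le\min\{RU_i,\bar P_i-p_i(t)\},\qquad 0\le rd_i(t)\le\min\{RD_i,p_i(t)-\underline P_i\},\\ -RD_i\le p_i(t)-p_i(t-1)\le RU_i.\end{gathered}\tag{2}$$

Total reserves must meet given requirements. Renewable generators (RGs) have output bounds, and storage units have power and energy constraints. The objective is linear with time-invariant coefficients and includes a penalty on RG curtailment.

### B. The Compact Form

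Let $x$ collect all variables, and let $\mathcal X$ be the polytope of all constraints except (1). Put $\mathcal Sx=(Sp_1,\dots,Sp_T)$, so that $\|\mathcal S\|=\|S\|$. Let $\mathcal Q$ be the box defined by (1). The problem is

$$\min\{\langle c,x\rangle:\ x\in\mathcal X,\ \mathcal Sx\in\mathcal Q\}.\tag{3}$$

With line multipliers $y$ and $w=(x,y)$, its KKT condition is $0\in\mathcal Tw:=\mathcal Bw+\mathcal Kw$, where

$$\mathcal Bw=\big(c+\mathcal N_{\mathcal X}(x),\,-\partial\delta^*_{\mathcal Q}(-y)\big),\qquad \mathcal Kw=(-\mathcal S^*y,\ \mathcal Sx).$$

Both blocks of $\mathcal B$ are maximal monotone, and $\mathcal K$ is skew. For $L\ge\|S\|$, the resolvent $J=(I+\mathcal B/L)^{-1}$ has blocks

$$J_x(s)=\Pi_{\mathcal X}(s-c/L),\qquad J_y(s)=s+\Pi_{\mathcal Q}(-Ls)/L.$$

The KKT residual is $\mathcal R(w)=L\big(w-J(w-\mathcal Kw/L)\big)$. Its blocks are

$$\mathcal R_x=L\big[x-\Pi_{\mathcal X}\big(x-(c-\mathcal S^*y)/L\big)\big],\qquad \mathcal R_y=\mathcal Sx-\Pi_{\mathcal Q}(\mathcal Sx-Ly).\tag{4}$$

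This is the counterpart of [1, (28)] when only the line limits are dualized. Define the overload $\operatorname{ov}(x)=\operatorname{dist}(\mathcal Sx,\mathcal Q)$. For every $r\in\mathcal Tw$,

$$\mathcal E(w):=\big(\|\mathcal R_x\|^2+\operatorname{ov}(x)^2\big)^{1/2}\le\|\mathcal R(w)\|\le\|r\|.\tag{5}$$

The last inequality holds because $w=J(w-\mathcal Kw/L+r/L)$ and $J$ is nonexpansive. We bound $\|r\|$ from above and $\mathcal E$ from below.

### C. The Model of Computation

Let $\mathcal P(T,L,R)$ be the class of $T$-period instances of any size, each with a starting point $w^0=(x^0,0)$, such that $\|S\|\le L$ and some KKT point satisfies $\|w^*-w^0\|\le R$.

A *matrix-free method* knows $c$, $\mathcal X$, $\mathcal Q$, $x^0$, $L$, $R$ and the loads. It learns about $S$ only through *products*, each of which is one evaluation of $Sv$ or $S^*v$ at an adaptively chosen vector $v$. All other computation is free. Neither its queries nor its output need lie in the span of earlier vectors.

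**Remark 1.** *A method that reads the susceptances, or sees the flows on unmonitored lines, is outside this model. Also, $n$ products reveal a matrix with $n$ columns, so hard grids must grow with the number of products allowed.*

## III. The Staggered HPR Algorithm

HPR applies its Halpern average once per pair of projections. Algorithm 1 averages before every projection, and it keeps the accumulated weights of the two blocks one unit apart until the last step. We regard the $x$-space and the $y$-space as orthogonal subspaces that $\mathcal K$ exchanges. Odd indices refer to the first and even indices to the second.

---
**Algorithm 1** The staggered HPR algorithm for (3).

Fix an integer $q\ge1$. Set $v_{-1}=x^0$, $v_0=0$ and $\Lambda_{-1}=\Lambda_0=0$. Terms with coefficient zero are omitted.

**for** $j=1,\dots,q+1$ **do**

 Step 1. $\Lambda_j=\min\{j,q\}$ and $\delta_j=\Lambda_j-\Lambda_{j-2}$;

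 Step 2. $s_j=\big[\Lambda_{j-2}s_{j-2}+\delta_j(v_{j-2}-\mathcal Kv_{j-1}/L)\big]/\Lambda_j$;

 Step 3. $\zeta_j=J_x(s_j)$ for odd $j$, and $\zeta_j=J_y(s_j)$ for even $j$;

 Step 4. $v_j=\Lambda_j\zeta_j-\Lambda_{j-2}\zeta_{j-2}-(\delta_j-1)v_{j-2}$;

**end for**

Return the point $\bar w$ whose two blocks are $\zeta_q$ and $\zeta_{q+1}$.

---

The first pass needs no product, since $v_0=0$. Each later pass needs $T$. The following estimate is proved in ***Appendix A***.

**Theorem 1.** *On every instance of $\mathcal P(T,L,R)$, Algorithm 1 uses $qT$ products, and there is $r\in\mathcal T\bar w$ with*

$$\|\mathcal R(\bar w)\|\le\|r\|\le 2LR/q.\tag{6}$$

**Remark 2.** *The projection onto $\mathcal X$ uses no shift factors, but it has no closed form. The proof only needs $\mathcal X$ and $\mathcal Q$ to be closed and convex. One may therefore take $\mathcal X$ to be the box of variable bounds and $\mathcal S$ to be the full constraint matrix. Every step is then in closed form, and (6) holds with $L$ bounding the full matrix and $R$ including all row multipliers.*

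## IV. Lower Bounds on the Computational Complexity

We first realize arbitrary matrices as shift factors. We then treat deterministic and randomized methods in turn.

### A. From Matrices to Power Networks

The next statement is proved in ***Appendix B*** by Kron reduction [15].

**Proposition 1.** *Given $m,n$ and $L>0$, there are an integer $M$ and a connected network topology with the following property. Let $U=M^{-1/2}\mathbf 1_M\otimes I_m$. For every $A\in\mathbb R^{m\times n}$ with $\|A\|\le1$, positive susceptances can be chosen so that, on $mM$ monitored lines, $n$ generator buses have shift factors $LUA$ and $2m$ load buses have shift factors $LU[I,-I]$.*

Call an instance *normalized* if it has $L=1$ and an arbitrary matrix $A$ with $\|A\|\le1$ in place of $S$. To make it physical, write $b_t=b_t^+-b_t^-$ with $b_t^\pm\ge0$. Place these loads at the $2m$ load buses and the remaining demand at the reference bus. This remainder is positive in all our instances. Use the limits $LU\bar f$ and the costs $Lc$.

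Since $U$ is an isometry that repeats each coordinate, the two instances are related as follows.

- A product with $S=LUA$ is simulated by one product with $A$.
- A KKT point $(x^*,y^*)$ becomes $(x^*,Uy^*)$, at the same distance from the start.
- The physical values of $\operatorname{ov}$ and $\mathcal E$ at $(x,y)$ are $L$ times the normalized values at $(x,U^*y)$.

Finally, multiplying all powers and costs by a common factor multiplies distances and residuals by that factor. It thus suffices to bound the ratio of residual to radius on normalized instances.

### B. Deterministic Methods

**Theorem 2.** *Let $T\ge1$, $N\ge0$ and $L,R>0$. For every deterministic matrix-free method that uses at most $N$ products, there is an instance of $\mathcal P(T,L,R)$ on which its output $w=(x,y)$ satisfies*

$$\|\mathcal R(w)\|>\frac{2TLR}{N+19T},\qquad \operatorname{ov}(x)>\frac{TLR}{N+19T}.\tag{7}$$

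*The instance has $O(N+T)$ generators and no storage. Every load is nonnegative and equals a constant plus a sinusoid of period $T$.*

The matrix is supplied by the following proposition, proved in ***Appendix C***. Let $\mathbb X$ and $\mathbb Y$ be Euclidean spaces of dimension $m=2N+8T$. Fix orthonormal vectors $g_1,\dots,g_T\in\mathbb X$ and $e_1,\dots,e_T,h_1,\dots,h_T\in\mathbb Y$.

**Proposition 2.** *Consider a deterministic procedure that makes at most $N$ products with a map $A:\mathbb X\to\mathbb Y$ or its transpose, and outputs $u_t\in\mathbb X$ and $y_t\in\mathbb Y$ for $t=1,\dots,T$. There is an invertible $A$ with $\|A\|\le1$, $\|A^{-1}\|\le4m^2$ and $2Ag_t=h_t$, and there are $\xi_t,\xi_t'\in\mathbb X$ and $\eta_t,\eta_t'\in\mathbb Y$, such that for every $t$:*

*(a) $2A\xi_t=e_t$ and $2A^*\eta_t'=g_t$;*

*(b) $\langle\eta_t,Au_t\rangle=\langle y_t,A\xi'_t\rangle=0$;*

*(c) $\xi_t$ and $\xi_t'-g_t$ are orthogonal to all $g_s$, while $\eta_t-e_t$ and $\eta'_t-h_t$ are orthogonal to all $e_s$ and $h_s$;*

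*(d) $\|\xi_t\|^2=\|\eta_t\|^2=:\alpha_t$ and $\|\xi'_t\|^2=\|\eta'_t\|^2=:\alpha'_t$, where $\sum_s(\alpha_s+\alpha_s')\le(N+7T)/2$.*

Part (a) provides solutions of $2T$ linear systems. Part (b) provides test vectors showing that the procedure has not solved them. The $T$ dual systems have different right-hand sides, although the costs must not depend on time. We produce them by letting congestion curtail a different RG in each period.

*Proof of Theorem 2:*

*1) The instance.* Put $H=2T^2$, $\Omega=40m^2H\sqrt T$ and $n_G=m-T+1\ge8$. There are $T$ RGs with range $[0,\Omega]$ and curtailment penalty 1. There are $n_G$ thermal units with range $[0,10\Omega]$, ramp limits $3\Omega$ and marginal cost zero. The reserve requirements are zero.

At $x^0$, every RG produces $\Omega$, every thermal unit produces $5\Omega$, and all reserves vanish. Total demand equals this total output.

Describe period $t$ by $u_t\in\mathbb R^T\times\mathbb R^{n_G}$, which lists the RG curtailments and the thermal deviations from $5\Omega$. This change of coordinates is an isometry. Let $g_s$ be the $s$th curtailment coordinate vector, so the cost vector of each period is $\sum_sg_s$. Take $\mathbb X=\mathbb R^T\times\mathbf 1^\perp$, and let $A$ vanish on $(0,\mathbf 1)$. The vectors satisfying power balance are exactly

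$$\iota v=v+n_G^{-1}\Big(\sum_s\langle g_s,v\rangle\Big)(0,\mathbf 1),\qquad v\in\mathbb X.$$

We have $A\iota v=Av$ and $\|\iota\|\le\sqrt2$.

Take $\mathbb Y=\mathbb R^m$, with $e_s$ and $h_s$ coordinate vectors, and put $\beta_{ts}=H\big(1+\cos(2\pi(t-s)/T)\big)$. Require $Au_t\in Q_t$, where $Q_t$ consists of the vectors $f$ with

$$|\langle e_s,f\rangle-\beta_{ts}|\le2H-1,\qquad|\langle h_s,f\rangle-\beta_{ts}|\le2H-3\qquad(s=1,\dots,T)\tag{8}$$

and with all other coordinates zero. For $s=t$, the lower limits in (8) are 1 and 3. For $s\ne t$, zero lies strictly inside both intervals, because $2H-\beta_{ts}\ge2H\sin^2(\pi/T)\ge16$.

In the original coordinates this is (1), with $b_t^+=\sum_s\beta_{ts}(e_s+h_s)$ and $b_t^-=\frac\Omega2\sum_sh_s$. The loads have the stated form, and none of the data given to the method depend on the unknown part of $A$. Choose $A$ by Proposition 2, applied to the method with its queries and outputs projected onto $\mathbb X$ and $\mathbb Y$.

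*2) Inactive constraints.* Every $f\in Q_t$ has $\|f\|\le6H\sqrt T$. A balanced vector $u$ with $\|Au\|\le7H\sqrt T$ satisfies

$$\|u\|\le\sqrt2\cdot4m^2\cdot7H\sqrt T<\Omega.\tag{9}$$

Suppose (9) holds in all periods and the reserves lie in $[0,3\Omega]$. Then every inequality of $\mathcal X$ that involves an output holds strictly, except possibly the nonnegativity of the curtailments.

*3) A KKT point.* Set $u_t^*=\iota(2\xi_t+6g_t)$ and $y_t^*=2\eta_t'$, with zero reserves. Then $Au_t^*=e_t+3h_t\in Q_t$, and $x^*\in\mathcal X$ by (c) and (9).

By (c), the only line in (8) with a nonzero multiplier is $h_t$. That multiplier is positive, and the line is at its lower limit. Hence $-y_t^*\in\mathcal N_{Q_t}(Au_t^*)$.

The reduced cost is $\sum_sg_s-A^*y_t^*=\sum_{s\ne t}g_s$. The point $x^*$ minimizes it over $\mathcal X$, because these curtailments are zero. So $w^*$ is a KKT point, and (d) gives

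$$\|w^*-w^0\|^2=\sum_t\big(4\alpha_t+36+36/n_G+4\alpha_t'\big)\le2N+55T.\tag{10}$$

*4) The overload.* Let $o_t=\operatorname{dist}(Au_t,Q_t)$ at the output. By (c), $\langle\eta_t,f\rangle\ge1$ on $Q_t$. By (b), $\langle\eta_t,Au_t\rangle=0$. Therefore

$$o_t^2\ge\frac1{\alpha_t},\qquad\operatorname{ov}(x)^2\ge\frac{T^2}{\sum_t\alpha_t}\ge\frac{2T^2}{N+7T}.\tag{11}$$

*5) The full residual.* We show that

$$\mathcal E(w)^2\ge\frac{8T^2}{N+9T}.\tag{12}$$

We may assume $\mathcal E(w)^2\le T$. Let $d_t$ be the part of $\mathcal R_x$ belonging to $u_t$. The projected point $x'=x-\mathcal R_x$ lies in $\mathcal X$. Its components $u_t'=u_t-d_t$ satisfy $\|Au_t'\|\le(6H+2)\sqrt T\le7H\sqrt T$, so (9) applies to them.

We claim that, for every $t$,

$$o_t^2+\|d_t\|^2\ge\frac4{\alpha_t+\alpha_t'+1}.\tag{13}$$

Suppose (13) fails. Since $\alpha_t,\alpha'_t\ge1$, we get $\sqrt{\alpha_t'}\,o_t<2$ and $\|d_t\|<2$. By (c), $\langle\eta_t',f\rangle\ge3$ on $Q_t$. Thus (a) gives

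$$\langle g_t,u_t\rangle=2\langle\eta_t',Au_t\rangle\ge2\big(3-\sqrt{\alpha_t'}\,o_t\big)>2.$$

Hence $\langle g_t,u_t'\rangle>0$. The direction $\iota\xi_t'$ in period $t$ is balanced and changes no other curtailment. So $x'$ can be moved a little along it, in either sense, without leaving $\mathcal X$.

By (4), $\mathcal R_x-(c-\mathcal S^*y)\in\mathcal N_{\mathcal X}(x')$. This vector is therefore orthogonal to that direction, and (b) and (c) yield

$$\langle d_t,\iota\xi_t'\rangle=\Big\langle\sum_sg_s-A^*y_t,\ \iota\xi_t'\Big\rangle=1.$$

As $\|\iota\xi'_t\|^2\le\alpha_t'+1$, we obtain

$$o_t^2+\|d_t\|^2\ge\frac1{\alpha_t}+\frac1{\alpha_t'+1}\ge\frac4{\alpha_t+\alpha_t'+1},$$

a contradiction. Summing (13), and using (d) with the Cauchy–Schwarz inequality, proves (12).

Finally, divide (11) and (12) by the right side of (10). Since $(N+9T)(N+27.5T)<(N+19T)^2$, the bounds (7) follow from (5) and Section IV-A. ■

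Theorems 1 and 2 together determine the complexity up to an additive $20T$.

**Corollary 1.** *Let $N_\epsilon$ be the least number of products with which a deterministic matrix-free method guarantees $\|\mathcal R(w)\|\le\epsilon$ on $\mathcal P(T,L,R)$. Then*

$$\frac{2TLR}\epsilon-19T<N_\epsilon<\frac{2TLR}\epsilon+T.$$

**Remark 3.** *The lines outside (8) have limit zero, but a small limit $\delta>0$ works as well. It leaves $\mathcal R_x$ unchanged and lowers the overload by at most $\delta\sqrt{mT}$. Let $z_t$ equal $-\operatorname{sign}(y_t^*)$ on these lines and zero elsewhere, and let $P_t$ erase the curtailments $s\ne t$. Then $(u_t^*+\delta\iota P_tA^{-1}z_t,\ y_t^*)$ is a KKT point for small $\delta$, because $P_t$ only affects the slack lines $h_s$. All changes are $O(\delta)$ uniformly in $A$, and the last strict inequality of the proof absorbs them.*

### C. Randomized Methods

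The matrix in Proposition 2 depends on the queries. Against randomized methods it must be drawn in advance. A determinant then replaces the trace, as shown in ***Appendix D***.

**Proposition 3.** *Fix $N$, $T$ and $\rho,\theta\in(0,1)$. Let $G$ be a Haar-distributed $m\times m$ orthogonal matrix, and let $E$ consist of the first $T$ columns of $I_m$. Suppose a deterministic procedure makes at most $N$ products with $G$ or $G^*$ and outputs $X\in\mathbb R^{m\times T}$. With probability tending to 1 as $m\to\infty$, uniformly over procedures,*

$$\|E-(I-\rho G)X\|_F^2\ge\theta T(1-\rho^2)\rho^{2(N/T+1)},\qquad\|(I-\rho G)^{-1}E\|_F^2\le\frac T{\theta(1-\rho^2)}.\tag{14}$$

**Theorem 3.** *Let $\kappa>1$. For every randomized matrix-free method that uses at most $N$ products, there is an instance of $\mathcal P(T,L,R)$, with all nonzero singular values of $S$ in $[L/\kappa,L]$, on which*

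$$\operatorname{ov}(x)>\frac{1.9\,LR}{\kappa+1}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{N/T+1}\tag{15}$$

*with probability at least $0.99$. For $\kappa=2N/T+3$, the right side exceeds $TLR/(3(N+2T))$.*

*Proof:* Put $\rho=(\kappa-1)/(\kappa+1)$ and $\nu=N/T+1$. Use $m+1$ thermal units as in Theorem 2, with $\Omega=2/(1-\rho)$, and no RGs. Identify the balanced deviations isometrically with $\mathbb R^m$. Take $A=(I-\rho G)/(1+\rho)$, whose singular values lie in $[1/\kappa,1]$. Let all line limits be zero, and let $b_t$ be column $t$ of $E/(1+\rho)$.

The dispatch $(I-\rho G)^{-1}E$ with zero multipliers is a KKT point. Apply Proposition 3 with $\theta=0.96$, and use the second bound in (14) as the squared radius. On the event (14), the ratio of overload to radius is at least $0.96(1-\rho)\rho^\nu$.

For large $m$, this event has probability at least $0.99$ for every value of the method's random seed. By averaging, some fixed $G$ satisfies (14) with probability at least $0.99$ over the seed. Section IV-A now gives (15).

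For $\kappa=2\nu+1$, we have $\rho=\nu/(\nu+1)$ and $(1-\rho)\rho^\nu\ge1/(\mathrm e(\nu+1))$. The last claim follows from $0.95/\mathrm e>1/3$. ■

For fixed $\kappa\ge2$ and small $\epsilon$, (15) forces $\Omega\big(T\kappa\log(LR/(\kappa\epsilon))\big)$ products. Restarting to obtain linear convergence therefore does not remove the factor $T$.

## V. Comparisons with Existing Methods

### A. The sGS-HPR Bound

Take the instance of Theorem 2 with $L=1$ and write it as the LP of [1]. Scale the balance rows and the total-reserve rows to unit norm. The rows from (2) have at most two entries $\pm1$, and each variable occurs in boundedly many of them. So the full constraint matrix and the proximal operator of [1] have norms bounded by an absolute constant.

The KKT point in the proof uses no multipliers except those of the lines and the variable bounds. With penalty $\sigma=1$, the quantity $R_0$ of [1] is therefore $O(R)$, and [1, Theorem 2] gives $O(TR/\epsilon)$ products.

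The residual of [1] dominates the overload. By (7), every deterministic matrix-free method needs more than $TR/\epsilon-19T$ products to reduce it to $\epsilon$. On these instances, the product count of [1] is thus optimal up to an absolute constant once $\epsilon\le R/38$.

### B. The Leading Constant of HPR

Consider HPR for the splitting (3), with a fixed penalty $\sigma>0$ and proximal operator $L^2I-\mathcal S\mathcal S^*$ [6], [7]. Its $k$th output $\bar w^k$ costs $(2k-1)T$ products. ***Appendix E*** shows that its factor of two over (6) is attained.

**Proposition 4.** *For every $\sigma>0$ and $k\ge2$, there is an instance of $\mathcal P(T,L,R)$ with $\|S\|=L$ on which this method, without restarts, has*

$$\|\mathcal R(\bar w^k)\|\ge\big(1+\cos(\pi/k)\big)LR/k.$$

TABLE I. LEADING TERMS OF THE NUMBER OF PRODUCTS

| Result | Setting | Bound |
|---|---|---|
| [9], [11] | Deterministic, one linear or biaffine problem | $\ge LR/\epsilon$ |
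| [5]–[7] | HPR, $T$ periods | $\le4TLR/\epsilon$ |
| Theorem 1 | Staggered HPR, $T$ periods | $\le2TLR/\epsilon$ |
| Theorem 2 | Deterministic, $T$ periods | $\ge2TLR/\epsilon$ |
| Theorem 3 | Randomized, $T$ periods | $\ge TLR/(3\epsilon)$ |

## VI. Conclusion

When the monitored shift factors are available only through products and the grid size is unrestricted, the deterministic complexity of $T$-period DCOPF is $2TLR/\epsilon+O(T)$. In this model the order of the sGS-HPR bound cannot be improved, even by randomization. The leading constant of HPR can be halved, and no deterministic method does better. The best randomized constant remains open.

## Appendix

### Appendix A: Proof of Theorem 1

*Proof:* We view the points $\zeta_j$ as running averages of an auxiliary Peaceman–Rachford sequence. This device resembles the anytime online-to-batch conversion [16] and the identity between Halpern iterates and ergodic averages for affine maps [8].

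Dividing $\mathcal T$ by $L$, assume $L=1$. Then $\gamma_j=s_j-\zeta_j$ belongs to the relevant block of $\mathcal B$ at $\zeta_j$. Define $(\tilde\zeta_j,\tilde\gamma_j)$ by

$$\delta_j(\tilde\zeta_j,\tilde\gamma_j)=\Lambda_j(\zeta_j,\gamma_j)-\Lambda_{j-2}(\zeta_{j-2},\gamma_{j-2}),\tag{16}$$

and put $d_j=\tilde\zeta_j-v_{j-2}$. Steps 2 and 4 become

$$\tilde\gamma_j=-d_j-\mathcal Kv_{j-1},\qquad v_j=v_{j-2}+\delta_jd_j.$$

Here $\delta_1=\delta_{q+1}=1$, and $\delta_j=2$ otherwise.

Fix any $w$, and let $w_{(j)}$ be its block with the parity of $j$. Put $a_j=v_j-w_{(j)}$ and

$$\begin{aligned}\tilde\pi_j&=\langle\tilde\zeta_j-w_{(j)},\,\tilde\gamma_j+\mathcal Kw_{(j-1)}\rangle=-\langle a_{j-2}+d_j,\,d_j+\mathcal Ka_{j-1}\rangle,\\ W_j&=\|a_j\|^2+\|a_{j-1}\|^2+2\langle a_j,\mathcal Ka_{j-1}\rangle.\end{aligned}$$

Expanding, and using that $\mathcal K$ is skew, gives

$$\begin{aligned}W_1+2\tilde\pi_1&=\|w^0-w\|^2-\|d_1\|^2,\\ W_j+4\tilde\pi_j&=W_{j-1}\qquad(2\le j\le q),\\ W_q-2\tilde\pi_{q+1}&=\|a_{q+1}\|^2+\|d_{q+1}\|^2+2\langle d_{q+1},\mathcal Ka_q\rangle+\|a_q\|^2.\end{aligned}$$

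The last line is nonnegative because $\|\mathcal K\|\le1$. Hence

$$2\sum_{j=1}^{q+1}\delta_j\tilde\pi_j\le\|w^0-w\|^2.\tag{17}$$

Let $\pi_j=\langle\zeta_j-w_{(j)},\gamma_j+\mathcal Kw_{(j-1)}\rangle$. By (16) and bilinearity,

$$\delta_j\tilde\pi_j=\Lambda_j\pi_j-\Lambda_{j-2}\pi_{j-2}+\frac{\Lambda_j\Lambda_{j-2}}{\delta_j}\langle\zeta_j-\zeta_{j-2},\gamma_j-\gamma_{j-2}\rangle.$$

The last term is nonnegative by monotonicity. Put $r=\gamma_q+\gamma_{q+1}+\mathcal K\bar w\in\mathcal T\bar w$. Summing, with $\Lambda_q=\Lambda_{q+1}=q$, and using skewness again,

$$\sum_j\delta_j\tilde\pi_j\ge q(\pi_q+\pi_{q+1})=q\langle\bar w-w,r\rangle.$$

Insert this in (17) and choose $w=w^0-qr$. The result is $q\|r\|^2\le2\langle w^0-\bar w,r\rangle$. Monotonicity of $\mathcal T$ gives $\langle\bar w-w^*,r\rangle\ge0$. Therefore

$$q\|r\|^2\le2\langle w^0-w^*,r\rangle\le2R\|r\|.\qquad\blacksquare$$

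### Appendix B: Proof of Proposition 1

*Proof:* Put $n'=n+2m$ and $\chi=m(2m+1)(n'+1)$, and choose an integer $M>L^2\chi^2$. The matrix $(a_{ij})=\chi LM^{-1/2}[A,I,-I]$ has entries in $(-1,1)$.

Take a reference bus, $n'$ terminal buses, and inner buses $i^+,i^-$ for $i=1,\dots,m$. Add the following lines.

1. Join terminal $j$ to $i^\pm$ with susceptance $\omega_{i^\pm j}=(1\pm a_{ij})/(2m)\in(0,1)$. These sum to 1 at each terminal.
2. Join $i^+$ to $i^-$ by a path of $M$ lines, each of susceptance $M$. These are the monitored lines. The path has equivalent susceptance 1.
3. Join each inner bus to the reference with susceptance $n'+1$.
4. Join distinct inner buses $u,v$ with susceptance $n'+1-\sum_j\omega_{uj}\omega_{vj}$, reduced by 1 if $\{u,v\}=\{i^+,i^-\}$. This value is positive.

Eliminating the angle of terminal $j$ moves the fraction $\omega_{uj}$ of its injection to $u$. It also adds susceptance $\omega_{uj}\omega_{vj}$ between $u$ and $v$. The reduced network is thus complete on $2m+1$ buses, with uniform susceptance $n'+1$.

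A unit injection at terminal $j$ therefore creates the angle difference

$$\frac{\omega_{i^+j}-\omega_{i^-j}}{(2m+1)(n'+1)}=\frac{a_{ij}}\chi$$

between $i^+$ and $i^-$. This is the flow on every line of path $i$. ■

### Appendix C: Proof of Proposition 2

*Proof:* We use a resisting oracle, as in [9]. Its chains are allowed to merge and split according to the queries. We build the skew map $K(u,y)=(-A^*y,Au)$ on $\mathbb X\oplus\mathbb Y$, and call $\mathbb X$ and $\mathbb Y$ the two *sides*.

*(1) The state.* Let $\mathbb E$ be the span of all $e_s$ and $g_s$. We maintain a chain space $\mathbb C\supseteq\mathbb E$, a frontier $\mathbb F\subseteq\mathbb C$ of dimension $2T$, and an idle space $\mathbb I\perp\mathbb C$. Each is spanned by vectors lying in single sides. A vector is *new* if it is a unit vector orthogonal to the current $\mathbb C\oplus\mathbb I$.

We also maintain a map $V$ on $\mathbb C$. It exchanges the sides, vanishes on $\mathbb F$, and maps $\mathbb C\ominus\mathbb F$ isometrically onto $\mathbb C\ominus\mathbb E$. On $\mathbb C$ we set $K=(V-V^*)/2$. Initially $\mathbb C=\mathbb F=\mathbb E$, $V=0$ and $\mathbb I=\{0\}$. Two operations preserve this structure.

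- To *extend* along a unit vector $f\in\mathbb F$ in one side, choose a new $f'$ in the other side. Add it to $\mathbb C$, replace $V$ by $V+f'f^*$, and replace $\mathbb F$ by $(\mathbb F\ominus f)\oplus f'$.
- To *absorb* a vector in one side, let $o$ be its normalized component orthogonal to $\mathbb C\oplus\mathbb I$, if this is nonzero. Choose a new $o'$ in the other side. Add both to $\mathbb I$, and set $Ko=o'$ and $Ko'=-o$.

The map $V$ is strictly triangular in the order in which vectors enter $\mathbb C$, so it is nilpotent. For $a\in\mathbb E$, define

$$\phi(a)=(I-V)^{-1}a,\qquad\Theta a=\Pi_{\mathbb F}\phi(a).$$

An extension replaces $\phi(a)$ by $\phi(a)+\langle\Theta a,f\rangle f'$. It composes $\Theta$ with the isometry that sends $f$ to $f'$ and fixes $\mathbb F\ominus f$. Hence $\Theta:\mathbb E\to\mathbb F$ is always orthogonal.

Each extension therefore raises $\operatorname{tr}(\phi^*\phi)$ by $\|\Theta^*f\|^2=1$. This gives the trace identity

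$$\sum_t\big(\|\phi(e_t)\|^2+\|\phi(g_t)\|^2\big)=\dim\mathbb C.\tag{18}$$

*(2) Answering queries.* First extend along each $g_s$, taking $h_s$ as the new vector. This fixes $2Ag_s=h_s$.

Given a query $v$, absorb it, and extend along the direction of $\Pi_{\mathbb F}v$ if this is nonzero. Answer according to $Kv$. Now $v$ is orthogonal to the frontier and to all later new vectors, so no later operation changes the answer.

*(3) Closing the chains.* Absorb the $2T$ output vectors. Then make three rounds of extensions.

1. Extend along an orthonormal basis of the smaller of $\mathbb F\cap\mathbb X$ and $\mathbb F\cap\mathbb Y$. This takes at most $T$ extensions and puts $\mathbb F$ in one side.
2. Extend along an orthonormal basis of $\mathbb F$. After these $2T$ extensions, $\mathbb F$ lies in one side and is orthogonal to the outputs.
3. If that side is $\mathbb X$, extend along all $\Theta g_s$. Otherwise extend along all $\Theta e_s$.

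At the end,

$$\Theta e_s\in\mathbb X,\qquad\Theta g_s\in\mathbb Y,\qquad\mathbb F\perp u_t,y_t,\qquad\dim\mathbb C\le N+7T.\tag{19}$$

At most $2N+8T$ dimensions of either side have been used, so all new vectors exist.

Both $\mathbb E$ and $\mathbb F$ now have $T$ dimensions in each side. Since $V$ exchanges the sides, $\mathbb C$ has equally many dimensions in each. Pair the unused dimensions as idle pairs. This defines $A$, with $\|A\|\le1$.

*(4) The test vectors.* We have $V\phi(a)=\phi(a)-a$ and $V^*a=0$. Thus $V^*\phi(a)=V^*V\phi(a)=\phi(a)-\Theta a$, and

$$2K\phi(a)=\Theta a-a.\tag{20}$$

Write $\phi(e_t)=(-\xi_t,\eta_t)$ and $\phi(g_t)=(\xi_t',\eta_t')$. Splitting (20) by sides with the help of (19) gives (a), together with

$$2A^*\eta_t=-\Theta e_t,\qquad2A\xi_t'=\Theta g_t.$$

These two vectors lie in $\mathbb F$, which proves (b).

The update rule for $\phi$ shows that $\phi(a)-a\perp\mathbb E$ and $\langle\phi(a),h_s\rangle=\langle a,g_s\rangle$. This proves (c).

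Finally, $-\xi_t=V\eta_t$ and $\eta_t'=V\xi_t'$. By (19), $\eta_t$ and $\xi_t'$ are orthogonal to $\mathbb F$, so $V$ preserves their norms. With (18) and (19), this proves (d).

*(5) The inverse.* The map $K$ is an isometry on $\mathbb I$. For $w\in\mathbb C$, put $z=2Kw$, $a=\Pi_{\mathbb E}w$ and $Z=(I-V^2)^{-1}$. Nilpotency gives $\|Z\|\le m$.

From $Vz=V^2w-w+a$ we get $w=Z(a-Vz)$. Since $\Theta$ exchanges the sides, only odd powers of $V$ contribute to it, so $\Theta a=\Pi_{\mathbb F}VZa$. Substituting into $\Pi_{\mathbb F}z=\Pi_{\mathbb F}Vw$ gives $\Theta a=\Pi_{\mathbb F}Zz$. Hence $\|a\|\le m\|z\|$ and

$$\|w\|\le m(m+1)\|z\|\le4m^2\|Kw\|.\qquad\blacksquare$$

### Appendix D: Proof of Proposition 3

*Proof:* Append the $T$ products $GX$ to the procedure. Let $\mathbb D$ be the span of the queries to $G$ and the answers from $G^*$ so far. The procedure knows $G$ exactly on $\mathbb D$.

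After removing known components and uninformative queries, each query is a unit vector $f$ of one of two kinds. A *forward* query has $f\perp\mathbb D$ and answer $f'=Gf$. A *backward* query has $f\perp G\mathbb D$ and answer $f'=G^*f$. By invariance of Haar measure, given the past, $f'$ is uniform on the unit sphere of $(G\mathbb D)^\perp$ or $\mathbb D^\perp$, respectively.

The columns of $E$, all earlier queries and answers, and $f$ span at most $2N+3T$ dimensions. The expected squared projection of $f'$ onto this span is at most $(2N+3T)/(m-N-T)$. By Markov's inequality, all these projections have norm at most $\delta=m^{-1/4}$ with probability tending to 1. We work on this event. Constants in $O(\delta)$ depend only on $N,T,\rho$.

Start from $\Phi=E$. At each query put $a=\Phi^*f$, and update

$$\Phi\leftarrow\Phi+\rho^{-1}f'a^*\quad\text{(forward)},\qquad\Phi\leftarrow\Phi+\rho f'a^*\quad\text{(backward)}.$$

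The norm of $\Phi$ stays bounded independently of $m$. Let $F=\Phi^*\Pi_{\mathbb D^\perp}\Phi$. We claim that after $j$ queries,

$$\Phi^*E=I+O(\delta),\qquad\Phi^*(I-\rho G)\Pi_{\mathbb D}=O(\delta),\qquad\det F\le\rho^{-2j}+O(\delta).\tag{21}$$

These hold initially. Near-orthogonality of $f'$ preserves the first relation, and it preserves the second on the old $\mathbb D$.

A forward query adds $f$ to $\mathbb D$, and the updated $\Phi$ satisfies $\Phi^*(f-\rho f')=a-a+O(\delta)$. The matrix $F$ becomes $F+(\rho^{-2}-1)aa^*+O(\delta)$. Since $f\perp\mathbb D$, we have $aa^*\preceq F$. So the rank-one term multiplies the determinant by at most $\rho^{-2}$.

A backward query adds $f'$ to $\mathbb D$, and the updated $\Phi$ satisfies $\Phi^*(f'-\rho f)=\rho a-\rho a+O(\delta)$. The term added to $\Phi$ lies in the new $\mathbb D$, so $F$ changes by $O(\delta)$. This proves (21).

At the end, $\Pi_{\mathbb D}\Phi=\rho\Pi_{\mathbb D}G^*\Phi+O(\delta)$. Thus $(1-\rho^2)\Phi^*\Phi\preceq F+O(\delta)I$, and

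$$\det(\Phi^*\Phi)\le(1-\rho^2)^{-T}\rho^{-2(N+T)}+O(\delta).$$

Let $Z=E-(I-\rho G)X$. We may assume $\|Z\|_F^2\le T$, so that $\|X\|\le2\sqrt T/(1-\rho)$. The columns of $X$ lie in $\mathbb D$, and (21) gives $\Phi^*Z=I+O(\delta)$. The Cauchy–Schwarz inequality for determinants and the arithmetic–geometric mean inequality yield

$$1-O(\delta)\le\det(\Phi^*Z)^2\le\det(\Phi^*\Phi)\det(Z^*Z)\le\det(\Phi^*\Phi)\big(\|Z\|_F^2/T\big)^T.$$

This proves the first bound in (14).

For the second, let $e$ be a column of $E$. Apply the same near-orthogonality to the procedure that queries $e,Ge,G^2e,\dots$. Induction gives $\langle e,G^je\rangle\to0$ in probability for each fixed $j\ge1$. The series

$$\|(I-\rho G)^{-1}e\|^2=\sum_{i,j\ge0}\rho^{i+j}\langle e,G^{|i-j|}e\rangle$$

converges uniformly in $G$ and $m$. It therefore tends to $1/(1-\rho^2)$ in probability. ■

### Appendix E: Proof of Proposition 4

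*Proof:* Use three thermal units and two lines of limit zero, with $A=\operatorname{diag}(a,1)$ on the balanced deviations. In the physical instance the multiplier iterates stay in the range of $U$. After rescaling $\sigma$, we may therefore work with the normalized instance.

Make all periods identical, and choose ranges and ramp limits so large that they affect none of the projections below. Let the second coordinate start at its solution. The load and the cost place the primal and dual solution of the first coordinate wherever we wish.

In error coordinates, one HPR step is

$$\bar x=x+\sigma ay,\qquad\bar y=y-\frac a\sigma(2\bar x-x).$$

The residual at $\bar w$ equals $\mathcal M(w-\bar w)$, where $\mathcal M=\begin{bmatrix}1/\sigma&a\\a&\sigma\end{bmatrix}$. The reflection $F:w\mapsto2\bar w-w$ is linear, with determinant 1 and trace $2-4a^2$.

Let $j$ be the largest odd integer below $k$, and take $a=\sin(j\pi/(2k))\ge\cos(\pi/k)$. The eigenvalues of $F$ are $\exp(\pm\mathrm ij\pi/k)$, so $F^k=-I$.

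The Halpern recursion gives $w^{k-1}=k^{-1}\sum_{l<k}F^lw^0$. Hence

$$w^{k-1}-\bar w^k=\frac{(I-F^k)w^0}{2k}=\frac{w^0}k.$$

Choose the initial error of each period to have norm $R/\sqrt T$ and to lie along the top eigenvector of $\mathcal M$. Its eigenvalue is at least $(\sigma+1/\sigma)/2+a\ge1+a$, which gives the claim. ■
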